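# The Price of Streakers: Sample Complexity of Worker Selection for an Attainable Entity Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distribution-aware entity collection selects crowd workers whose pooled answers follow an expected distribution. Workers' behavior is unknown, so entities must be bought before a good selection can be made. We determine how many. Consider $m$ workers whose contribution rates differ by a factor of at most $\Lambda\le m$, and $n\ge 50\ln m$ attribute values. Assume that some worker set attains the expected distribution exactly. For large $m$ and small $\varepsilon$, finding a set within squared Hellinger distance $\varepsilon$ takes

$$\Theta\Big(\frac m\varepsilon\min\Big\{n,\ \sqrt{n\ln m}+\Lambda\ln\frac{em}{\Lambda}\Big\}\Big)$$

entities in the worst case. The same holds for Kullback-Leibler divergence if each worker gives each value at least half of its expected share. Thus, on a large domain, selecting from an even crowd is much cheaper than estimating its workers. With $\Lambda\ge n$, it is as expensive, however adaptively the workers are questioned. The matching algorithm takes exponential time.

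**Index Terms**—Crowdsourcing, worker selection, sample complexity, lower bounds, distribution testing

## 1 INTRODUCTION

A user who collects entities from a crowd often cares about their proportions. Restaurants, for instance, may have to be spread evenly over the districts of a city. Fan et al. [1] formalized this requirement as the CrowdDEC problem. Their framework estimates a distribution for every worker and then selects the worker set whose pooled distribution is closest to the expected one. They emphasize that workers contribute unevenly: a few *streakers* [2] supply far more entities than the rest.

Estimating $m$ distributions on $n$ values to divergence $\varepsilon$ costs on the order of $mn/\varepsilon$ paid entities. This looks wasteful, because the estimates serve only to choose a set, and checking one given set needs about $\sqrt n/\varepsilon$ entities [3], [4]. How much could be saved by a better estimator, by adaptive questioning, or by skipping estimation altogether?

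We show that the answer depends on the streakers. We study the selection step of [1, Definition 4] when an exact fit exists, and make the following contributions.

1. We determine the number of entities required, up to a constant factor, for large $m$, $n\ge50\ln m$ and small $\varepsilon$. The result covers arbitrary workers in squared Hellinger distance and smooth workers in Kullback-Leibler (KL) divergence (see Section 2).
2. We prove two lower bounds against adaptive algorithms. The second makes occasional contributors encode an error-correcting code, so that one must learn much of a streaker's distribution to tell whether she is useful (see Section 3).
3. We match both bounds with a collision statistic. Its analysis needs no upper bound on the bias of a worker (see Section 4).

## 2 OVERVIEW

Section 2.1 defines the problem, and Section 2.2 states the main result. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

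### 2.1 Crowd Model and Selection Cost

We use the model of [1]. A poll of worker $j$ independently returns an entity of value $i\in[n]$ with probability $p^j_i$, and otherwise returns nothing. Her *rate* is $v_j=\sum_ip^j_i>0$, and her entity distribution is $\pi^j=p^j/v_j$. A nonempty worker set $W$ has pooled distribution

$$\Phi^W=\frac{\sum_{j\in W}v_j\pi^j}{\sum_{j\in W}v_j}.$$

The expected distribution $\Psi=(\psi_i)$ is known, and the $p^j$ are not.

**Definition 1 (Crowd Properties).** The *unevenness* of a crowd is $\max_jv_j/\min_jv_j$. The crowd *attains* $\Psi$ if $\Phi^{W^*}=\Psi$ for some $W^*$. It is *smooth* if $\pi^j_i\ge\psi_i/2$ for all $i,j$.

For nonnegative vectors, with $0/0=0$, let

$$\Delta(p,q)=\sum_i\frac{(p_i-q_i)^2}{p_i+q_i},\qquad \mathrm{Hel}^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 .$$

Then $\mathrm{Hel}$ is a metric and $\mathrm{Hel}^2\le\Delta\le2\,\mathrm{Hel}^2$. For smooth crowds, the standard bounds $\mathrm{Hel}^2(\Psi,q)\le D_{KL}(\Psi\|q)\le\sum_i(\psi_i-q_i)^2/q_i$ give

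$$\tfrac12\Delta(\Phi^W,\Psi)\le D_{KL}(\Psi\|\Phi^W)\le3\Delta(\Phi^W,\Psi).\tag{1}$$

**Definition 2 (Selection Cost).** $T^*(m,n,\Lambda,\varepsilon)$ is the least $T$ for which some algorithm has the following guarantee. For every $\Psi$, and every crowd of at most $m$ workers with unevenness at most $\Lambda$ that attains $\Psi$, it receives at most $T$ entities and, with probability at least $3/4$, returns $W$ with $\Delta(\Phi^W,\Psi)\le\varepsilon$. Polls may be adaptive, and empty answers are free.

### 2.2 Main Result

Write $L=\ln m$ and $H=\Lambda\ln(em/\Lambda)$. Note that $H\ge L$ for $1\le\Lambda\le m$.

**Theorem 1.** *There are absolute constants $m_0,\varepsilon_0>0$ such that, for $m\ge m_0$, $n\ge50L$, $1\le\Lambda\le m$ and $0<\varepsilon\le\varepsilon_0$,*

$$T^*(m,n,\Lambda,\varepsilon)=\Theta\Big(\frac m\varepsilon\min\{n,\ \sqrt{nL}+H\}\Big).$$

*The same formula holds for smooth crowds with $D_{KL}(\Psi\|\Phi^W)$ in place of $\Delta$. Unbounded unevenness has the same order of cost as $\Lambda=m$.*

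Theorem 1 follows from (1) and Theorems 2–4 below, all of which assume this parameter range.

**Example 1.** For $m=n$, the cost rises with unevenness as follows.

| Unevenness $\Lambda$ | Order of the selection cost |
|---|---|
| $1$ | $n^{3/2}\sqrt{\ln n}/\varepsilon$ |
| $n^{3/4}$ | $n^{7/4}\ln n/\varepsilon$ |
| $n$ | $n^2/\varepsilon$, enough to estimate every worker |

## 3 LOWER BOUNDS FOR WORKER SELECTION

Section 3.1 relates selection to exact cover. Section 3.2 treats even crowds, and Section 3.3 treats streakers. Both bounds hold for smooth crowds with known rates.

### 3.1 Cover Crowds

In a *cover crowd*, each worker $j$ has a set $S_j$ of values, and $p^j_i=\psi_i\mathbf 1\{i\in S_j\}$. One worker, the *anchor*, has the set $\{\star\}$, where $\psi_\star\ge1/4$. No other set contains $\star$. Let $c_W(i)$ count the workers of $W$ who cover $i$, and put

$$\mathrm{err}(W)=\sum_{i:\,c_W(i)\ne1}\psi_i .$$

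**Lemma 1.** *An algorithm achieving $\Delta\le\varepsilon$ on smooth crowds yields one achieving $\mathrm{err}(W)\le864\varepsilon$ on cover crowds, with the same parameters, budget and success probability.*

**Proof.** In a cover crowd, $\Phi^W_i=\rho\,c_W(i)\psi_i$ for some $\rho>0$. So value $i$ contributes $\psi_i(\rho c_W(i)-1)^2/(\rho c_W(i)+1)$ to $\Delta$. If the anchor is absent or $|\rho-1|\ge1/4$, then $\star$ contributes at least $1/144$. Otherwise each $i$ with $c_W(i)\neq1$ contributes at least $\psi_i/10$. In either case $\Delta\ge\mathrm{err}(W)/144$.

Now replace each received entity, with probability $1/2$, by a draw from $\Psi$. This simulates a smooth crowd with the same rates. It turns $\Phi^W$ into $(\Phi^W+\Psi)/2$, which preserves attainability and reduces $\Delta$ by a factor of at most $6$. ∎

Both constructions use *bits*. A bit is a pair of values $(i,0),(i,1)$, and all bit values share a total mass $\delta\le1/4$ equally. Each bit connects two parties. When the first party assigns $z$ to the bit, it covers $(i,z)$. When the second assigns $z$, it covers $(i,1-z)$. Thus both values are covered exactly when the parties agree.

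Only certain workers will hold hidden words, and only their bit entities carry information about these words. An entity from such a worker is a bit entity with probability at most $2\delta$. We stop an algorithm of budget $T$ before it exceeds $20\delta T$ such bit entities. By Markov's inequality, this loses at most $0.1$ in success probability.

### 3.2 Hardness for Even Crowds

**Theorem 2.** *Selection requires $\Omega(m\sqrt{nL}/\varepsilon)$ entities, even when all rates are equal.*

**Proof.** Set $h=\lfloor(n-3)/2\rfloor\ge24L$, $M=\lfloor(m-1)/2\rfloor$ and $\delta=4000\varepsilon$. Use $h$ bits, the value $\star$ of mass $1/3$, and a left and a right *tag* value of mass $1/3-\delta/2$ each. Unused values have mass zero.

There are $M$ left and $M$ right workers. Each covers her side's tag and assigns a hidden word in $\{0,1\}^h$ to the bits, with left workers as first party and right workers as second. All rates are $1/3$.

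Under the law $P_0$, the words are independent and uniform. Under $P_{jk}$, left worker $j$ and right worker $k$ instead share one uniform word. The input follows $P_{jk}$ for a uniformly random pair $(j,k)$, so it attains $\Psi$.

By Hoeffding's inequality, every other pair disagrees on at least $h/4$ bits, except with probability $m^2e^{-h/8}\le1/m$. In that case, $\mathrm{err}(W)\le864\varepsilon<\delta/4$ forces $W$ to consist of the anchor and the planted pair.

Give the algorithm the first $s_0=\lfloor\sqrt{h\ln M}\rfloor$ bit entities of every worker in advance. If it consumes more from a worker, *open* her by revealing her word. If it outputs the anchor and a pair, open that pair too. At most $O=20\delta T/s_0+2$ workers are opened.

Let $o_{jk}$ count the positions that occur in the advance data of both $j$ and $k$. The likelihood ratio of these data under $P_{jk}$ against $P_0$ is

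$$w_{jk}=2^{o_{jk}}\,\mathbf 1\{\text{the two workers agree on these positions}\}.$$

Under $P_0$, given one worker's advance data, her $M$ ratios are independent and have mean $1$. Their second moments are at most $(1+s_0/h)^{s_0}\le M$. Her sum of ratios $Y$ therefore satisfies $E_0Y^2\le2M^2$.

Whether at least one of $j,k$ is opened depends only on the advance data, the other workers' words, and independent randomness. A change of measure and Cauchy–Schwarz bound the probability that a planted worker is opened by

$$\frac1{M^2}E_0\sum_{j\text{ or }k\text{ opened}}w_{jk}\ \le\ \frac{\sqrt{O\cdot2M\cdot2M^2}}{M^2}=2\sqrt{O/M}.$$

If $O\le M/16$, the success probability is at most $0.5+0.1+1/m<3/4$. Hence $T=\Omega(Ms_0/\delta)$. ∎

*Discussion.* The KL statement of Theorem 1 needs some condition such as smoothness. In the unsmoothed crowd above, a small constant KL divergence forces the anchor and one pair. That pair must have equal words, or the divergence is infinite. The proof then applies with arbitrarily small $\delta$, so no finite budget works for all $\Psi$.

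### 3.3 Hardness with Streakers

**Theorem 3.** *Selection requires $\Omega(m\min\{n,H\}/\varepsilon)$ entities.*

We need a code that is generated by local rules but looks random on any small set of positions. We use two known facts, valid for a sufficiently large constant $d$ divisible by $6$.

- Some $(2d/3)\times d$ binary matrix $G$ has every nontrivial row combination of weight at least $d/20$. This is the Gilbert–Varshamov bound [5].
- For every large $N$, some $d$-regular graph on $N$ vertices has second eigenvalue at most $3\sqrt d\le d/40$ [6].

For an assignment $z$ of bits to the edges, let $z_v\in\mathbb F_2^d$ list the bits at vertex $v$. Define the code $\mathcal C=\{(Gz_v)_v\}$, of length $h=2dN/3$.

**Lemma 2.** *(a) Any set of fewer than $N/40$ positions of a uniform codeword is uniformly distributed. (b) A uniform word lies within distance $h/100$ of $\mathcal C$ with probability at most $2^{-h/6}$.*

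**Proof.** (a) Suppose $\sum_vy_v^\top Gz_v=0$ for all $z$, and $U=\{v:y_v\ne0\}$ is nonempty. The two coefficients of each edge must cancel, so each $v\in U$ has at least $d/20$ neighbors in $U$. The eigenvalue bound limits the average degree inside $U$ to $d|U|/N+d/40$. Hence $|U|\ge N/40$, and smaller sets of positions are linearly independent.

(b) There are at most $2^{dN/2}=2^{3h/4}$ codewords, and a ball of radius $h/100$ has at most $2^{h/12}$ points. ∎

**Proof of Theorem 3.** If $\min\{n,H\}\le CL$, Theorem 2 suffices. Otherwise $\Lambda$ exceeds a large constant, and we set

$$K_0=\Big\lfloor\frac{\Lambda}{2^{d+1}}\Big\rfloor,\quad \ell=\Big\lfloor\frac1d\log_2\frac m{2K_0}\Big\rfloor,\quad K=\min\Big\{K_0,\Big\lfloor\frac n{3d\ell}\Big\rfloor\Big\},\quad N=K\ell .$$

These are positive integers and $N=\Omega(\min\{n,H\})$. In particular, we may assume $h\ge12\log_2m$. Let $\delta=864000\,d\varepsilon$.

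*Step 1 - The Crowd.* Partition the vertices into $K$ groups of size $\ell$. Create one bit for each edge and one for each code position. Give mass $1/4$ to $\star$, mass $1/4$ to a streaker tag, and mass $(1/2-\delta)/K$ to each of $K$ group tags. This uses at most $3dN\le n$ values.

Each group has $2^{d\ell}$ publicly known *helpers*, one for each choice of vectors $z_v$ at its vertices. A helper covers her group tag. For each vertex $v$ of her group, she assigns $z_v$ to its edge bits and $Gz_v$ to its code bits. The two parties of an edge bit are its endpoints. There are at most $m/2$ helpers.

Add $M=\lfloor m/2\rfloor-1$ *streakers*. Each covers the streaker tag and, as second party, assigns a hidden word to all code bits. All rates lie in $[1/(4K),1]$, so the unevenness is at most $\Lambda$.

A uniformly chosen streaker $J$ holds a uniform codeword, and the others hold independent uniform words. The anchor, $J$ and one suitable helper per group form an exact cover, so the crowd attains $\Psi$.

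*Step 2 - A Good Set Identifies $J$.* Suppose $\mathrm{err}(W)\le864\varepsilon=\delta/(1000d)$. Then $W$ contains exactly one streaker.

At most $K/(1000d)$ groups fail to have exactly one helper in $W$. Discard their vertices and the neighbors of those vertices, at most $2N/1000$ in all. At most $3N/1000$ bit values are not covered exactly once. Discard the vertices they involve, at most $6N/1000$ more.

Assign to each edge the bit chosen by its first endpoint, or an arbitrary bit if that choice is not well defined. The resulting codeword agrees with the selected streaker at every remaining vertex. Her word is therefore within $h/100$ of $\mathcal C$. By Lemma 2(b), except with probability $1/m$, only $J$ has such a word.

*Step 3 - Finding $J$ Is Expensive.* Call a streaker *examined* if she supplies at least $N/40$ bit entities or is the unique streaker in the output. By Lemma 2(a), the probability that $j$ is not examined, given $J=j$, is the same as when all words are uniform. At most $800\delta T/N+1$ streakers are examined in any run. The success probability is thus at most

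$$\frac{800\delta T/N+1}{M}+0.1+\frac1m .$$

Hence $T=\Omega(MN/\delta)$. ∎

## 4 A SAMPLE-OPTIMAL SELECTION ALGORITHM

**Theorem 4.** *Algorithm 1 solves the selection problem with $O(m\min\{n,\sqrt{nL}+H\}/\varepsilon)$ entities. With $\Lambda=m$, it works for any unevenness.*

Section 4.1 gives the algorithm and Section 4.2 the probabilistic tools. Section 4.3 analyzes the score of a worker set.

### 4.1 The Algorithm

Let $F=\min\{n,\sqrt{nL}+H\}$, and let $s=\lceil CF/\varepsilon\rceil$ for a large $C$. Put

$$u=F/s,\qquad A=81,\qquad \beta=\frac1A\sqrt{L/n},\qquad a_i=\psi_i+\beta/s .$$

It suffices to achieve $\Delta=O(u)$. Write $\langle y,z\rangle=\sum_iy_iz_i/a_i$ and $\|y\|^2=\langle y,y\rangle$. The symbol $y\cdot z$ denotes the ordinary dot product, and other vector operations are coordinatewise.

Given rate estimates $\hat v_j$, list a set $W$ as $j_1,\dots,j_w$ in decreasing order of $\hat v_j$, breaking ties by index. Define weights $x_t=\theta\,\hat v_{j_t}/\hat v_{j_1}$, where $\theta$ is the power of two for which $\gamma=\sum_tx_t\in(1/2,1]$. A superscript $t$ refers to worker $j_t$.

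**Algorithm 1.** CollisionSelect$(\Psi,\Lambda,\varepsilon)$

1. Poll each worker $j$ until $s$ entities arrive. Set $\hat v_j=s/(\text{number of polls})$.
2. Take two further samples from each worker, of independent $\mathrm{Poisson}(s)$ sizes. Let $\hat\pi^j,\hat\pi'^j$ be their count vectors divided by $s$. Abort if more than $4ms$ entities would be needed in total.
3. For each $W$, form $\hat q=\sum_tx_t\hat\pi^t$ and $\hat q'=\sum_tx_t\hat\pi'^t$.
4. If $F=n$, return a set minimizing $\mathrm{Hel}(\hat q/\gamma,\Psi)$.
5. Otherwise, return a set minimizing $S(W)=\langle\hat q-\gamma\Psi,\ \hat q'-\gamma\Psi\rangle$.

The abort probability is below $0.01$, so we analyze the algorithm without the abort. By Chernoff bounds, with probability $0.99$ every $\hat v_j/v_j$ lies in $[1-\zeta,1+\zeta]$, where $\zeta=O(\sqrt{L/s})\le0.1$. Fix such estimates, and let $q=\sum_tx_t\pi^t$. For every $W$,

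$$|q_i/\gamma-\Phi^W_i|\le3\zeta\,\Phi^W_i,\qquad\text{so}\qquad\Delta(q/\gamma,\Phi^W)=O(u).\tag{2}$$

*The Case $F=n$.* For $X\sim\mathrm{Poisson}(\mu)$, Chernoff's bound gives $\Pr\{(\sqrt X-\sqrt\mu)^2\ge y\}\le2e^{-y}$. Hence $E\exp(s\,\mathrm{Hel}^2(\hat\pi^j,\pi^j)/2)\le3^n$. As $L\le n$, with probability $0.99$ all workers have $\mathrm{Hel}^2(\hat\pi^j,\pi^j)=O(u)$. Joint convexity extends this to all weighted averages, and (2) with the triangle inequality finishes the case.

From now on $F=\sqrt{nL}+H$. Then $H/s$, $\beta n/s$ and $L/(\beta s)$ are all $O(u)$.

### 4.2 Probabilistic Tools

Call $(\theta;j_1,\dots,j_t)$ a *prefix* of $W$. It determines $x_1,\dots,x_t$. The next lemma shows that a union bound costs $H$ in general, but only $L$ for sums whose terms depend on prefixes. This is why the bound contains $\sqrt{nL}$ rather than $\sqrt{nH}$.

**Lemma 3.** *Each of the following holds with probability at least $0.999$.*

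*(a) If variables $Y_W$ satisfy $Ee^{-Y_W/\theta}\le1$, then $Y_W\ge-20H$ for all $W$.*

*(b) Attach a variable $Z_t$ to each prefix of length $t$ and each auxiliary index in $[m]$, with $Ee^{-Z_1-\dots-Z_t}\le1$. Then $\sum_{t\le k}x_tZ_t\ge-10L$ for all $W$, all auxiliary indices and all $k\le|W|$.*

**Proof.** (a) There are at most $(em/w)^w$ sets of size $w$. By Markov's inequality, all sets satisfy $Y_W\ge-10\theta w\ln(em/w)$, except with probability $\sum_we^{-9w}$. If $w\le\Lambda$, then $\theta w\ln(em/w)\le H$. Otherwise, use $\theta w\le2\Lambda$, which follows from $x_t\ge\theta/(2\Lambda)$. This is our only use of unevenness, and it does not arise when $\Lambda=m$.

(b) There are at most $m^{t+2}$ choices of prefix and auxiliary index. So all of them satisfy $Z_1+\dots+Z_t\ge-10tL$, except with probability $\sum_tm^{2-9t}$. The weights are nonincreasing, so summation by parts gives $\sum_{t\le k}x_tZ_t\ge-10L\sum_{t\le k}x_t$. ∎

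Let $\kappa(y)=e^{-y}-1+y$. For $X\sim\mathrm{Poisson}(\mu)$,

$$Ee^{-y(X-\mu)}=e^{\mu\kappa(y)}.\tag{3}$$

We have $\kappa(y)\le\min\{y^2,|y|\}$ for $y\ge-1$, and $\kappa(y)\le y/2$ on $[0,1]$. Convexity gives $\kappa(ty)\le t\kappa(y)$ for $t\in[0,1]$.

**Lemma 4.** *(a) Let $X$ be a combination of independent Poisson variables with coefficients in $[0,1]$, let $EX\le A\alpha$, and put $M=|X-EX|$. Then*

$$E\exp(c\min\{\beta M^2/\alpha,\,M\})\le1+C\beta.$$

*(b) If $X\sim\mathrm{Poisson}(\mu)$ and $0\le y\le z$, then $Ee^{-\min\{z,yX\}}\le e^{-\min\{z,\mu,\mu y\}/8}$.*

**Proof.** (a) Let $\omega=\min\{M^2/\alpha,M\}$ and $c=1/(8A)$. Since $e^y\le1+ye^y$, it suffices to show $E[M^2e^{c\omega}]=O(\alpha)$. By (3), $Ee^{t(X-EX)}\le e^{t^2A\alpha}$ for $|t|\le1$.

If $\alpha\le1$, use $M^2e^{cM}\le C(\cosh M-1)$, whose mean is at most $C(e^{A\alpha}-1)=O(\alpha)$. If $\alpha>1$, use $M^2\le\alpha(\omega+\omega^2)$ and the Chernoff bound $\Pr\{\omega\ge y\}\le2e^{-y/(4A)}$.

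(b) Assume $y>0$. Put $y'=\min\{y,1\}$ and $k=\lfloor z/y'\rfloor$, so that $ky'\ge z/2$. Split $X$ into $k$ independent $\mathrm{Poisson}(\mu/k)$ parts. Then $\min\{z,yX\}$ is at least $y'$ times the number of nonzero parts. The expectation is therefore at most

$$\big(1-(1-e^{-\mu/k})(1-e^{-y'})\big)^k\le e^{-y'\min\{\mu,k\}/4}.\qquad∎$$

### 4.3 Analysis of the Score

A poor set may have $q_i$ far larger than $a_i$. For the analysis, split $q$ into a *base* $B=\min\{q,Aa\}$ and an *excess* $R=q-B$.

Workers fill the base in order. That is, write $\pi^t=b^t+r^t$, where

$$\sum_{k\le t}x_kb^k=\min\Big\{\sum_{k\le t}x_k\pi^k,\ Aa\Big\}.$$

Then $b^t$ and $r^t$ are nonnegative and depend only on the prefix.

Give each sampled entity of worker $j$ and value $i$ an independent uniform mark in $[0,\pi^j_i]$. Marks up to $b^t_i$ count toward the base, and the rest toward the excess. This splits $\hat\pi^t=\hat b^t+\hat r^t$ into scaled Poisson counts with means $b^t,r^t$, and it splits $\hat q=\hat B+\hat R$. Primes denote the second sample. Since $\gamma\psi_i\le a_i$,

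$$S(W)\ge\langle\hat B-\gamma\Psi,\hat B'-\gamma\Psi\rangle+\langle\hat R,\hat q'\rangle-|\hat R|_1-|\hat R'|_1.\tag{4}$$

For any family of vectors $f=f_W$ independent of the first sample, (3) and Lemma 3(a) give, for all $W$,

$$f\cdot\hat B\ge(f-\kappa(f))\cdot B-20H/s.\tag{5}$$

The same holds for the excess, and with the samples exchanged. We invoke Lemma 3 fewer than twenty times below. Lemmas 5 and 6 and inequality (8) hold for all $W$ on the resulting event, which has probability at least $0.98$.

**Lemma 5.** *With $\nu=B-\gamma\Psi$, we have $\langle\hat B-\gamma\Psi,\hat B'-\gamma\Psi\rangle\ge\|\nu\|^2/2-Cu$.*

**Proof.** Put $\xi=\hat B-B$ and $\xi'=\hat B'-B$. The left side equals $\|\nu\|^2+\langle\nu,\xi\rangle+\langle\nu,\xi'\rangle+\langle\xi,\xi'\rangle$.

Apply (5) with $f=\nu/(4Aa)$, which satisfies $|f|\le1/4$. As $B\le Aa$, each linear term is at least $-\|\nu\|^2/4-Cu$.

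For the last term, let $\xi^t=\hat b^t-b^t$ and $\xi^{\le t}=\sum_{k\le t}x_k\xi^k$. Then

$$\langle\xi,\xi'\rangle=\sum_tx_t\langle\xi^{\le t},\xi'^t\rangle+\sum_tx_t\langle\xi'^{\le t-1},\xi^t\rangle .$$

We bound the first sum. The second is handled in the same way with the samples exchanged.

Let $f^t=\beta\xi^{\le t}/a\ge-\beta A\ge-1$, and let $Z_t=s(f^t\cdot\xi'^t+\kappa(f^t)\cdot b^t)$. Given the first sample, the $Z_t$ are independent with $Ee^{-Z_t}=1$. Lemma 3(b) and $\kappa(y)\le\min\{y^2,|y|\}$ yield

$$\sum_tx_t\langle\xi^{\le t},\xi'^t\rangle\ge-\frac As\sum_iV_i-\frac{10L}{\beta s},$$

where

$$V_i=\sum_t\frac{x_tb^t_i}{Aa_i}\min\Big\{\frac{\beta M_{ti}^2}{sa_i},\,M_{ti}\Big\},\qquad M_{ti}=s|\xi_i^{\le t}|.$$

The coefficients in $V_i$ sum to at most $1$. Apply Lemma 4(a) with $M=M_{ti}/\theta$ and $\alpha=sa_i/\theta$. Jensen's inequality then gives $Ee^{cV_i/\theta}\le1+C\beta$. The $V_i$ are independent, so Lemma 3(a) applies to $Y_W=C\beta n-c\sum_iV_i$. It gives $\sum_iV_i=O(\beta n+H)=O(su)$. ∎

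**Lemma 6.** *With $D=160$, we have $\langle\hat R,\hat q'\rangle\ge5\sum_i(R_i-2Da_i)_+-Cu$.*

**Proof.** Write $R=R^{\rm lo}+R^{\rm hi}$, where $R^{\rm lo}$ comes from the workers with $x_t<\beta$.

*Step 1 - Workers of Small Weight.* Let $I=\{i:R^{\rm lo}_i\ge Da_i\}$. Call $i\in I$ *missed* if $\hat q'_i<Da_i/2$, and put $z_i=sR_i^{\rm lo}/(16\theta)$. The lower Chernoff bound and $sa_i\ge\beta$ give

$$\Pr\{i\text{ missed}\}\le\exp\Big(-\frac{sR^{\rm lo}_i}{8\min\{\theta,\beta\}}\Big)\le e^{-z_i-10}.$$

Hence $E\exp(z_i\mathbf 1\{i\text{ missed}\})\le e^{z_i/2}$, independently over $i$. By Lemma 3(a), the missed values carry at most $\frac12\sum_{i\in I}R_i^{\rm lo}+Cu$ of $R^{\rm lo}$.

Let $f$ indicate the values of $I$ that are not missed. It depends only on the second sample, so (5) for the excess gives

$$\langle\hat R,\hat q'\rangle\ge\frac D2f\cdot\hat R\ge\frac D8\sum_{i\in I}R^{\rm lo}_i-Cu.\tag{6}$$

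*Step 2 - Workers of Large Weight.* Let $\lambda=\beta/D$ and $R^{\le k}=\sum_{t\le k}x_tr^t$. For each worker $j$, put $g^j=\min\{1,\lambda\hat\pi'^j/a\}$.

Apply Lemma 3(b) with auxiliary index $j$ and $Z_t=s\,g^j\cdot(\hat r^t-r^t/2)$. Its hypothesis follows from (3), given the second sample. Choosing $j=j_k$ gives $g^k\cdot\hat R\ge\frac12g^k\cdot R^{\le k}-10L/s$. Therefore

$$\langle\hat R,\hat q'\rangle\ge\frac1\lambda\sum_kx_k\,g^k\cdot\hat R\ge\frac1{2\lambda}\sum_kx_k\,g^k\cdot R^{\le k}-Cu .$$

Next, $sg^k_iR_i^{\le k}=\min\{z,yX\}$, where $z=sR_i^{\le k}$, $y=\lambda R_i^{\le k}/a_i\le z$ and $X\sim\mathrm{Poisson}(s\pi_i^k)$. Put

$$\tau^k_i=\min\{R^{\le k}_i,\ \pi^k_i,\ \lambda\pi_i^kR_i^{\le k}/a_i\}.$$

By Lemma 4(b), Lemma 3(b) applies to $Z_k=s(g^k\cdot R^{\le k}-\sum_i\tau_i^k/8)$. Thus

$$\langle\hat R,\hat q'\rangle\ge\frac1{16\lambda}\sum_{k,i}x_k\tau_i^k-Cu.$$

If $x_k\ge\beta=D\lambda$ and $R_i^{\le k}\ge Da_i$, checking the three terms of the minimum gives $x_k\tau^k_i\ge D\lambda\,x_kr^k_i$. The workers with $x_k\ge\beta$ come first in the order. So the sum of $x_kr^k_i$ over these $k$ is at least $(R^{\rm hi}_i-Da_i)_+$, and

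$$\langle\hat R,\hat q'\rangle\ge\frac D{16}\sum_i(R_i^{\rm hi}-Da_i)_+-Cu.\tag{7}$$

Averaging (6) and (7) proves the lemma, since $D/32=5$. ∎

**Proof of Theorem 4.** Applying (5) to the excess with $f=-1$ bounds each of $|\hat R|_1$ and $|\hat R'|_1$ by $2|R|_1+Cu$. When $R_i>0$, we have $\nu_i\ge80a_i$, so $10Da_i\le\nu_i^2/(4a_i)$. Substituting Lemmas 5 and 6 into (4) gives

$$S(W)\ge\|\nu\|^2/4+|R|_1-Cu.\tag{8}$$

Values with $q_i+\gamma\psi_i\le\beta/s$ contribute at most $\beta n/s$ in total to $\Delta(q,\gamma\Psi)$. Every other value has $a_i\le3(q_i+\gamma\psi_i)$ and contributes at most $6\nu_i^2/a_i+2R_i$. Since $\Delta(q,\gamma\Psi)=\gamma\Delta(q/\gamma,\Psi)$, we obtain

$$\Delta(q/\gamma,\Psi)\le48\,S(W)+Cu\quad\text{for all }W.\tag{9}$$

For the exact fit $W^*$, (2) gives $ES(W^*)=\|q-\gamma\Psi\|^2\le9\zeta^2$. Also $\mathrm{Var}\,\hat q_i\le2a_i/s$, so independence gives

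$$\mathrm{Var}\,S(W^*)\le36\zeta^2/s+4n/s^2=O(u^2).$$

By Chebyshev's inequality, $S(W^*)=O(u)$ with probability $0.9$. The returned set scores no higher. By (9) and (2), it has $\Delta(\Phi^W,\Psi)=O(u)$. The total failure probability is below $1/4$. ∎

## 5 RELATED WORK

The model and the selection objective are due to Fan et al. [1]. They prove NP-completeness of selection and estimate workers with the hybrid Good-Turing method analyzed in [7]. They do not bound the number of entities that selection needs, and we know of no earlier tight bound. Ours applies to every estimator and polling policy.

In distribution testing, Paninski [3] introduced the paired-value instances that our bits adapt. Our score is a two-sample variant of the $\chi^2$-type statistics in [4], [8]. Diakonikolas et al. [9] showed that identity testing at confidence $1-e^{-H}$ incurs a $\sqrt{nH}$ term, which a separate test of each worker set would inherit. Lemma 3(b) avoids it. Aliakbarpour et al. [10] test whether a distribution is a mixture of two others. We search exponentially many sets of unknown components.

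Nargesian et al. [11] study collection from several sources under count requirements. Niss et al. [12] and Qiao and Tewari [13] sample sources to decide whether a target lies in the convex hull of their means. Rezaei et al. [14] learn mixtures of generative models. In those settings the algorithm chooses the proportions. In ours, the selected workers' rates dictate them, which makes unevenness a parameter of the cost.

Lemma 2(a) is the distance argument for expander codes of Sipser and Spielman [15], applied to the dual code. The use of locally generated constraints that resist testing follows Bogdanov et al. [16] and Ben-Sasson et al. [17]. Our contribution there is to realize such a code by worker sets, with the correct dependence on $\Lambda$.

## 6 CONCLUSION

We determined the worst-case number of entities needed for worker selection when an exact fit exists, $m$ is large, $\varepsilon$ is small and $n\ge50\ln m$. The result holds in squared Hellinger distance, and in KL divergence for smooth crowds. Once $\Lambda\ln(em/\Lambda)=\Omega(n)$, estimating every worker is optimal up to a constant. For even crowds, its budget can be reduced by a factor of order $\sqrt{n/\ln m}$ and no more.

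Our constants are large, and the algorithm enumerates all worker sets. The bounds concern the choice of one set, and do not address the final entity distribution under repeated reselection. The cost of approaching the best set when no exact fit exists remains open.

## REFERENCES

[1] J. Fan, Z. Wei, D. Zhang, J. Yang, and X. Du, "Distribution-aware crowdsourced entity collection," *IEEE Trans. Knowl. Data Eng.*, 2019.

[2] B. Trushkowsky, T. Kraska, M. J. Franklin, and P. Sarkar, "Crowdsourced enumeration queries," in *Proc. ICDE*, 2013.

[3] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, 2008.

[4] C. Daskalakis, G. Kamath, and J. Wright, "Which distribution distances are sublinearly testable?" in *Proc. SODA*, 2018.

[5] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

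[6] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, 2008.

[7] A. Orlitsky and A. T. Suresh, "Competitive distribution estimation: Why is Good-Turing good," in *Proc. NIPS*, 2015.

[8] J. Acharya, C. Daskalakis, and G. Kamath, "Optimal testing for properties of distributions," in *Proc. NIPS*, 2015.

[9] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price, "Sample-optimal identity testing with high probability," in *Proc. ICALP*, 2018.

[10] M. Aliakbarpour, R. Kumar, and R. Rubinfeld, "Testing mixtures of discrete distributions," in *Proc. COLT*, 2019.

[11] F. Nargesian, A. Asudeh, and H. V. Jagadish, "Tailoring data source distributions for fairness-aware data integration," *Proc. VLDB Endow.*, 2021.

[12] L. Niss, Y. Sun, and A. Tewari, "Achieving representative data via convex hull feasibility sampling algorithms," arXiv:2204.06664, 2022.

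[13] G. Qiao and A. Tewari, "An asymptotically optimal algorithm for the convex hull membership problem," arXiv:2302.02033, 2023.

[14] P. Rezaei, F. Farnia, and C. T. Li, "Be more diverse than the most diverse: Optimal mixtures of generative models via Mixture-UCB bandit algorithms," in *Proc. ICLR*, 2025.

[15] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, 1996.

[16] A. Bogdanov, K. Obata, and L. Trevisan, "A lower bound for testing 3-colorability in bounded-degree graphs," in *Proc. FOCS*, 2002.

[17] E. Ben-Sasson, P. Harsha, and S. Raskhodnikova, "Some 3CNF properties are hard to test," *SIAM J. Comput.*, 2005.
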